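# One Bit of Performativity: A Short Proof that Classical Scoring Rules Fail to Elicit Correct Conditional Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who influences the circumstances in which she is scored may gain by misreporting. Boeken, Zoeter and Mooij (2025) prove that classical scoring rules leave this incentive in place even when the conditional distribution of the outcome is unaffected by the forecast. We give a shorter proof of their impossibility theorem. It treats deterministic and full-support mechanisms at once, ends in a comparison of two products, and uses only one of their two score inequalities. The same comparison determines which scoring rules on a convex class of distributions remain proper under arbitrarily weak influence. We also give a direct proof of their graphical criterion for the existence of correct forecasts, including a confounded case that the original argument omits.

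## 1 Introduction

A forecast that is acted upon changes the data on which it is later judged. A prognosis affects which treatment a patient receives, and a demand forecast affects which price is set. Such forecasts are called *performative* (Perdomo et al., 2020). A natural remedy is to ask for one prediction per treatment or price. Boeken et al. (2025) show that this can make correct forecasting possible, but that classical scoring rules need not reward it. The latter result, their main impossibility theorem, is the subject of this paper.

Our argument is as follows. Shift the score so that correct predictions earn zero on average under all actions but one. Under that remaining action, let some incorrect prediction earn a positive amount. If this misreport makes the action occur with a fixed probability, while all other reports make it sufficiently rare, then the misreport wins. The environment reads only one bit of the forecast, and it does not matter whether actions are chosen deterministically or at random.

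### 1.1 Related work and contributions

Classical scoring rules are surveyed by Gneiting and Raftery (2007). The incentive to steer a decision towards a predictable outcome was identified by Othman and Sandholm (2010). Chen et al. (2011) remove it by reweighting the score, and Hudson (2025) by letting forecasters compete. Lovén and Tarkoma (2026) study the related failure caused by a separate payoff from the decision.

The closest work is Theorem 2 of Boeken et al. (2025), of which we know no proof other than theirs. We take from it the two outcome distributions and the self-defeating mechanism that favours one incorrect prediction. Their proof has two cases. In the full-support case it introduces an auxiliary distribution, mixes it with two point masses, bounds one of its weights by a ratio of score differences, and compares two weighted sums.

In our proof (Theorem 2), the misreport and the other reports induce two *independently chosen* distributions of the action. The correct report's score can then be sent to zero while the misreport's score stays fixed. This removes the case distinction, the mixtures, the ratio, and the hypothesis that keeps its denominator positive. Choosing the two distributions close together gives a characterisation (Theorem 3). It is a conditional counterpart of Proposition 1 of Oesterheld et al. (2023), who show that strictly proper rules can fail for marginal forecasts even when the influence is a contraction.

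We also revisit the existence theorem of Boeken et al. (2025), which is Theorem 1 both there and here. Its original proof takes every d-connecting path to be directed, which leaves out $F\to A\leftrightarrow Y$. Our proof is longer but covers all paths. It adapts two standard tools: the factorisation of Tian and Pearl (2002), and the construction of dependence along an open path (Geiger and Pearl, 1988). A similar parity construction is used by Boeken et al. (2024) to prove non-identifiability. Theorem 2 does not depend on Theorem 1 or on any cited result.

## 2 Existence of correct conditional forecasts

The definitions follow Boeken et al. (2025); technical conventions are collected in Appendix A. Let $\mathcal P_{\mathcal Y}$ be a set of at least two distributions for an outcome $Y$, and let $A$ take values in a countable set $\mathcal A$ with at least two elements. A *conditional forecast* is a family $F=(F_a)_{a\in\mathcal A}$ with $F_a\in\mathcal P_{\mathcal Y}$. A causal model $M$ specifies the distribution $P_M(A,Y\mid\mathrm{do}(F))$ that results from reporting $F$.

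**Definition 1.** The forecast $F$ is *correct* for $M$ if $F_a=P_M(Y\mid A=a,\mathrm{do}(F))$ for every $a$. It is *observationally correct* if this holds whenever $P_M(A=a\mid\mathrm{do}(F))>0$.

**Definition 2.** The model $M$ is *forecast-invariant* if a single family $K=(K_a)_{a\in\mathcal A}$ in $\mathcal P_{\mathcal Y}$ is a version of $P_M(Y\mid A,\mathrm{do}(F))$ for all $F$.

A conditional forecast can defeat itself without having any effect on the outcome.

**Example 1.** Let $U$ be a hidden fair coin and let $Y=U$. Set $A=1-U$ if $F_0=\delta_0$, and $A=U$ otherwise, so that the graph is $F\to A\leftrightarrow Y$. Given $A=0$, the outcome has distribution $\delta_1$ in the first case and $\delta_0$ in the second. No forecast is observationally correct.

More generally, let $A=(A_1,\dots,A_n)$, where each component has at least two possible values. Let $G$ be an acyclic causal graph whose projection onto $F,A_1,\dots,A_n,Y$ has no arrowhead at $F$ and no directed edge out of $Y$. These are the graphs admitted by Boeken et al. (2025). Write $\mathcal M_G$ for the models whose graph is a subgraph of $G$. The proofs of this and the later theorems are in Appendix B.

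**Theorem 1** (Boeken et al., 2025). *The following are equivalent:*

- *(i) every $M\in\mathcal M_G$ has an observationally correct forecast;*
- *(ii) every $M\in\mathcal M_G$ has a correct forecast;*
- *(iii) every $M\in\mathcal M_G$ is forecast-invariant;*
- *(iv) $F$ and $Y$ are d-separated by $A$ in $G$.*

## 3 Scoring performative forecasts with classical rules

A *classical scoring rule* pays $S(P',y)\in\mathbb R$ for the prediction $P'\in\mathcal P_{\mathcal Y}$ and the outcome $y$. Its expected score is $\bar S(P',P):=\int S(P',y)\,P(\mathrm dy)$, which we take to be finite. The rule is *classically proper* if $\bar S(P',P)\le\bar S(P,P)$ for all $P,P'$, and *strictly* so if equality forces $P'=P$.

### 3.1 Defining observational properness

A conditional forecast $F$ is paid $S(F_a,y)$ when $(a,y)$ is observed. In a forecast-invariant model with target $K$, its expected score is

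$$\bar S_{\mathrm{pc}}(F,M)=\sum_{a\in\mathcal A}P_M(A=a\mid\mathrm{do}(F))\,\bar S(F_a,K_a).\tag{1}$$

**Definition 3.** The rule $S$ is *observationally proper* relative to a class $\mathcal M'$ if, for each $M\in\mathcal M'$, some observationally correct forecast maximises $\bar S_{\mathrm{pc}}(\cdot,M)$.

Adding a constant to $S$ does not affect this property, and a failure in one class persists in every larger class.

For a set $\mathcal Q$ of distributions on $\mathcal A$, let $\mathcal M(\mathcal Q)$ be the class of *chain models* $F\to A\to Y$ of the following form. The forecast selects a member of $\mathcal Q$ from which $A$ is drawn, and then $Y$ is drawn from $K_A$, for a fixed family $K$ in $\mathcal P_{\mathcal Y}$. Every chain model is forecast-invariant.

### 3.2 Impossibility under deterministic and full-support mechanisms

The following variant of the examples of Othman and Sandholm (2010) and Boeken et al. (2025) illustrates the whole proof.

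**Example 2.** Let $A$ and $Y$ be binary, and pay the rescaled Brier score $1-4(f-y)^2$ for a predicted probability $f$. Let $Y$ be a fair coin if $A=0$, and let $Y=1$ if $A=1$. Correct predictions earn $0$ and $1$ in these two situations, whereas the misreport $(f_0,f_1)=(\frac12,\frac34)$ earns $0$ and $\frac34$.

Suppose that $A=1$ has probability $q>0$ after this misreport, and probability $r$ after any other report. The misreport earns $\frac34q$, and every observationally correct forecast earns $r$. So the misreport wins both for the deterministic choice $(q,r)=(1,0)$ and for the full-support choice $(q,r)=(\frac23,\frac13)$.

**All that is needed of the mechanism is that some action can have positive probability and can also have arbitrarily small probability.** Point masses allow this, and so do distributions with full support.

**Theorem 2** (Main theorem). *Let $\mathcal M'$ be the class of forecast-invariant models in which $P_M(A\mid\mathrm{do}(F))$ is always a point mass, or the class of those in which it always has full support. Suppose that $P_0,P_1,\tilde F\in\mathcal P_{\mathcal Y}$ satisfy*

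$$\tilde F\ne P_1\qquad\text{and}\qquad\bar S(P_0,P_0)<\bar S(\tilde F,P_1).$$

*Then $S$ is not observationally proper relative to $\mathcal M'$.*

Theorem 2 of Boeken et al. (2025) is this statement under the further assumption $\bar S(\tilde F,P_1)<\bar S(P_1,P_1)$. That assumption excludes, for instance, the rule $S(P',y)=y$ for binary outcomes, which is covered here by $P_0=\tilde F=\delta_0$ and $P_1=\delta_1$. The version with covariates in their Appendix E follows by taking the covariate to be constant, provided, as there, that the parametrised forecasts include the misreport.

### 3.3 Impossibility under arbitrarily weak influence

In Example 2, moving the misreport $f_1$ towards $1$ makes it win for any $q>r$, however close these probabilities are. The same happens whenever $\mathcal P_{\mathcal Y}$ is closed under mixtures.

**Theorem 3.** *Let $\mathcal P_{\mathcal Y}$ be convex, and let $\mathcal Q$ have at least two elements. Then $S$ is observationally proper relative to $\mathcal M(\mathcal Q)$ if and only if $S$ is classically proper and $\bar S(P,P)$ does not depend on $P$. No strictly proper classical rule meets this condition.*

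In the terminology of Grünwald and Dawid (2004), the generalised entropy must be constant. The rule itself need not be constant: on a finite outcome space, $S(P',y)=\mathbb 1\{P'(\{y\})>0\}$ meets the condition.

## 4 Discussion

The impossibility theorem rests on one fact: a misreport and a correct report can be scored under different distributions of the action. Once these distributions are chosen separately, the theorem follows from a single comparison. Theorem 3 shows that limiting the forecaster's influence does not restore exact properness of the usual rules.

These results concern classical rules and environments that may react discontinuously to the forecast. They do not bound the size of the optimal misreport, and they do not conflict with the utility-based and divergence-based remedies of Boeken et al. (2025). Quantitative bounds for smooth mechanisms, like those of Oesterheld et al. (2023) for marginal forecasts, would be a natural next step.

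## A Causal models and conventions

### A.1 Graphs and structural causal models

This subsection is needed only for Theorem 1. In an acyclic structural causal model, each variable is a function of its parents and of some exogenous variables. The exogenous variables are mutually independent, and two variables that share one are joined by a bidirected edge. Variables other than $F,A_1,\dots,A_n,Y$ are called *latent*, and their sample spaces are part of the model.

A *collider* on a path is an interior vertex at which both adjacent edges have an arrowhead. A path is *open given $A$* if all its colliders lie in $A$ or have a descendant there, and none of its other vertices lies in $A$. Two vertices are *d-separated by $A$* if no open path joins them.

The *projection* $G'$ of $G$ has vertices $F,A_1,\dots,A_n,Y$. It contains $V\to W$ if $G$ has a directed path from $V$ to $W$ whose interior is latent. It contains $V\leftrightarrow W$ if $G$ has a collider-free path between them with latent interior and arrowheads at both ends. We use one standard fact: a d-separation among non-latent vertices holds in $G$ if and only if it holds in $G'$. This is Proposition 4 of Richardson et al. (2023), applied after replacing each bidirected edge by a latent common parent.

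### A.2 Distributions and scores

We assume that singletons of $\mathcal P_{\mathcal Y}$ are measurable, and that the conditional distributions to be forecast lie in $\mathcal P_{\mathcal Y}$. In our counterexamples, as in the full-support construction of Boeken et al. (2025), the marginal of $Y$ is a mixture of two members of $\mathcal P_{\mathcal Y}$. If marginals are also required to lie in $\mathcal P_{\mathcal Y}$, both arguments need it to contain these mixtures.

The proof of Theorem 2 uses finiteness only of $\bar S(P_0,P_0)$, $\bar S(\tilde F,P_1)$ and $\bar S(P_1,P_1)$, as does the original full-support calculation. For point masses even this is unnecessary: without the initial shift, the two scores compared are $\bar S(\tilde F,P_1)$ and $\bar S(P_0,P_0)$.

At values of $A$ of probability zero, we use a version of the conditional distribution common to all forecasts if there is one, and any version otherwise. Observational correctness does not depend on this choice. Boeken et al. (2025) use $P_M(Y\mid\mathrm{do}(A=a,F))$ at such values. That gives a common version in chain models, and also under (iv) when $A$ is a single variable.

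When $A$ has several components, statements (ii) and (iii) need the common version. For example, let $A_2=Y=U$ for a hidden fair coin $U$, and let $A_1=\mathbb 1\{F_{(0,0)}=\delta_0\}$. Then (iv) holds, but under the interventional version every forecast is incorrect at $(0,0)$.

## B Proofs

### B.1 Section 2

**Proof of Theorem 1.** The family $K$ of Definition 2 is a correct forecast, so (iii) ⇒ (ii) ⇒ (i).

In the projection $G'$, every interior vertex of a path from $F$ to $Y$ lies in $A$. The path is therefore open exactly when all these vertices are colliders. Since there is no arrowhead at $F$ and no directed edge out of $Y$, the open paths are, up to relabelling,

$$F\to A_1\leftrightarrow\cdots\leftrightarrow A_k\leftrightarrow Y,\qquad k\ge0,\tag{2}$$

where $k=0$ means $F\to Y$.

*(i) ⇒ (iv).* Suppose that a path (2) exists. Label two values of each $A_i$ as $0$ and $1$, write $\mathbf 0=(0,\dots,0)$, and choose $P_0\ne P_1$ in $\mathcal P_{\mathcal Y}$. Place the bit $U_0:=\mathbb 1\{F_{\mathbf 0}=P_0\}$ on the first edge, and independent fair coins $U_1,\dots,U_k$ on the bidirected edges. Set

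$$A_i=\mathbb 1\{U_{i-1}\ne U_i\}\quad(i\le k),\qquad A_i=0\quad(i>k),\qquad Y\sim P_{U_k}.$$

This defines a model in $\mathcal M_G$. Indeed, the first edge stands for a directed path with latent interior, and each bidirected edge stands for two such paths from a common exogenous source. Toss each coin at its source, and let each latent variable relay the bits whose paths pass through it.

For every $F$, the event $A=\mathbf 0$ has probability $2^{-k}$ and forces $U_k=U_0$. Hence $P_M(Y\mid A=\mathbf 0,\mathrm{do}(F))=P_{U_0}\ne F_{\mathbf 0}$, and (i) fails.

*(iv) ⇒ (iii).* Let $C$ consist of $Y$ and all vertices joined to it by a bidirected path in $G'$. As there is no path (2), $F$ is not a parent of any vertex of $C$.

Take $M\in\mathcal M_G$ and substitute away the latent variables. Each $V\in\{A_1,\dots,A_n,Y\}$ becomes a function $f_V$ of its parents in $G'$ and of a collection $E_V$ of exogenous variables. Two such collections overlap only if their vertices are joined by a bidirected edge. By acyclicity, and because $Y$ has no children, the event $\{A=a,\,Y\in B\}$ under $\mathrm{do}(F)$ equals

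$$\{f_Y(F,a,E_Y)\in B\}\cap\bigcap_{i=1}^n\{f_{A_i}(F,a,E_{A_i})=a_i\}.$$

The events indexed by $C$ do not involve $F$, and they are jointly independent of the others. Thus

$$P_M(A=a,Y\in B\mid\mathrm{do}(F))=h(F,a)\,\mu_a(B)$$

for a number $h(F,a)$ and a finite measure $\mu_a$ that does not depend on $F$. Let $K_a$ be the normalisation of $\mu_a$ if $a$ has positive probability under some forecast, and any member of $\mathcal P_{\mathcal Y}$ otherwise. Then $K$ satisfies Definition 2. ∎

### B.2 Section 3

**Proof of Theorem 2.** Add a constant to $S$ so that $\bar S(P_0,P_0)=0$. Fix a value $1\in\mathcal A$, put $K_1=P_1$ and $K_a=P_0$ for $a\ne1$, and let $L$ be the forecast $K$ with $K_1$ replaced by $\tilde F$.

Take distributions $Q,R$ on $\mathcal A$ of the permitted kind, with $Q(1)>0$. Let $M\in\mathcal M'$ draw $A$ from $Q$ if $L$ is reported and from $R$ otherwise, and then draw $Y$ from $K_A$.

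Since $L$ is not observationally correct, every observationally correct $F$ induces $R$. For both $L$ and $F$, the terms of (1) with $a\ne1$ vanish, so

$$\bar S_{\mathrm{pc}}(L,M)=Q(1)\,\bar S(\tilde F,P_1),\qquad\bar S_{\mathrm{pc}}(F,M)=R(1)\,\bar S(P_1,P_1).\tag{3}$$

The first product is positive by hypothesis. It exceeds the second once $R(1)$ is small enough, which both classes allow. ∎

**Proof of Theorem 3.** Suppose that $S$ is classically proper with $\bar S(P,P)=c$ for all $P$. Then (1) is at most $c$, with equality at the correct forecast $K$.

Conversely, suppose that $S$ is observationally proper. Choose $Q,R\in\mathcal Q$ and a value $1\in\mathcal A$ with $Q(1)>R(1)$. Fix any $P_0$, and shift $S$ so that $\bar S(P_0,P_0)=0$. The model behind (3) lies in $\mathcal M(\mathcal Q)$, and (3) was derived without any inequality between scores. Therefore

$$Q(1)\,\bar S(\tilde F,P_1)\le R(1)\,\bar S(P_1,P_1)\qquad\text{whenever }\tilde F\ne P_1.\tag{4}$$

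Taking $P_1=P_0$ gives $\bar S(\tilde F,P_0)\le0=\bar S(P_0,P_0)$. As $P_0$ was arbitrary, $S$ is classically proper.

Next let $P\ne P_0$, and take $\tilde F=P$ and $P_1=(1-t)P+tP_0$ with $0<t<1$. The expected score is affine in its second argument, so classical properness gives $\bar S(P_1,P_1)\le(1-t)\bar S(P,P)$. By (4),

$$Q(1)\big((1-t)\bar S(P,P)+t\,\bar S(P,P_0)\big)\le R(1)(1-t)\,\bar S(P,P).$$

Letting $t\to0$ and using $Q(1)>R(1)$ yields $\bar S(P,P)\le0=\bar S(P_0,P_0)$. Exchanging the roles of $P$ and $P_0$ gives equality.

Finally, suppose that $S$ is strictly proper with $\bar S(P,P)=c$ for all $P$. The midpoint $P$ of two distinct distributions $P_0,P_1$ then satisfies $c=\frac12\bar S(P,P_0)+\frac12\bar S(P,P_1)<c$, a contradiction. ∎
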